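# How many convex risk measures does a satisficing measure need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown and Sim showed that a satisficing measure is dual to one family of normalized convex risk measures exactly when it is quasi-concave. Later work relaxed quasi-concavity by allowing arbitrarily many families. We determine how fast their number must grow. Take any law-invariant satisficing measure on the bounded positions of an atomless space. Represent it, up to a fixed cash tolerance \(\varepsilon>0\), on positions with \(n\) equally likely outcomes and a fixed bound on their range. There are two explicit thresholds \(\Delta^*\le\Delta\), which quantify its violations of second-order stochastic dominance. The least number of families is at most polylogarithmic in \(n\) for \(\varepsilon>\Delta\), is \(n^{1+o(1)}\) for \(\Delta^*<\varepsilon<\Delta\), and is \(e^{\Theta(n)}\) for \(\varepsilon<\Delta^*\). We also characterize exact representability by \(N<\infty\) normalized families. For a law-invariant measure, these families can be chosen law-invariant without increasing \(N\).

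**Keywords:** satisficing, acceptability indices, convex risk measures, stochastic dominance, dual representation.

## 1 Introduction

A satisficing measure scores a risky position by its ability to reach an aspiration level. Brown and Sim [1, Theorems 1 and 2] proved that every such measure has the form
\[
\rho(X)=\sup\{k:\mu_k(X)\le0\}
\]
for a nondecreasing family of risk measures, which can be taken convex exactly when \(\rho\) is quasi-concave. Convexity is what makes this useful, because it reduces the maximization of \(\rho\) to convex programming. Cherny and Madan [4] and Drapeau and Kupper [5] developed related dualities.

Many measures of interest, starting with the probability of success, are not quasi-concave. For these one can use several convex families at once:
\[
\rho(X)=\sup\{k:\min_j\nu^j_k(X)\le0\}. \tag{1}
\]
The existence of such envelopes is well understood. Jia, Xia and Zhao [8] showed that every monetary risk measure is a minimum of convex ones, and Castagnoli et al. [3] treated the normalized case. Righi [14, Theorem 3.3] showed that every star-shaped acceptability index is a maximum of quasi-concave ones; see Hitaj et al. [7] for a broader class of indices. Mao and Wang [11] showed that the minima of *law-invariant* convex risk measures are the risk measures consistent with second-order stochastic dominance.

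These constructions use one convex piece for each acceptable position, so they give no bound on the size of (1). Our aim is to cover the ground between one family and arbitrarily many. We obtain the following results.

1. For every law-invariant satisficing measure, we classify the number of families needed on \(n\) equally likely scenarios, for positions of bounded range and a fixed positive cash tolerance. Apart from at most two critical tolerances, which we identify exactly, it is at most polylogarithmic, nearly linear, or exponential (Theorem 1). The families are not assumed law-invariant.

2. We characterize the satisficing measures for which (1) holds exactly with \(N\) normalized families. The case \(N=1\) is the convex representation of Brown and Sim. If \(\rho\) is law-invariant, the \(N\) families can be chosen law-invariant too (Theorem 2). This fails for infinitely many pieces, as value-at-risk shows [8].

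Two of our tools have close precedents. Johnston and McSwiggen [9, Theorem 2.14] used concentration of measure to show that convex sets with product measure bounded below approximately realize every law that is smaller in convex order. Our exponential lower bound uses a quantitative form of this principle, while the linear lower bound needs a different argument, based on Harris's inequality. The midpoint arguments in our examples follow Lubin, Vielma and Zadik [10].

Section 2 gives definitions and examples, and Section 3 states the representation theorems. Longer proofs are in the Appendix.

## 2 Defining convex branches

Let \((\Omega,\mathcal F,\mathbb P)\) be atomless. Positions are elements of \(L^\infty\), net of the aspiration level. We write \(\inf X\) and \(\sup X\) for essential bounds, and \(\operatorname{osc}X=\sup X-\inf X\). Fix \(U\) uniform on \((0,1)\) and identify \(x\in\mathbb R^n\) with the position \(x_{\lceil nU\rceil}\). The next two definitions apply on \(L^\infty\) and on \(\mathbb R^n\).

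**Definition 1** ([1]). A map \(\rho\) into \([0,\bar\rho]\), where \(\bar\rho\in\{1,\infty\}\), is a *satisficing measure* if:

1. \(\rho(X)=\bar\rho\) when \(X\ge0\);
2. \(\rho(X)=0\) when \(\sup X<0\);
3. \(\rho\) is nondecreasing;
4. \(\lim_{a\downarrow0}\rho(X+a)=\rho(X)\).

It is a *QSM* if it is also quasi-concave. A *CSM* is a QSM with \(\rho(\lambda X)=\rho(X)\) for all \(\lambda>0\) (scale invariance). We call \(\rho\) *star-shaped* if \(\rho(\lambda X)\ge\rho(X)\) for \(\lambda\in[0,1]\).

Axiom 2 is stated in the form used in the proof of [1, Theorem 1]. By axioms 3 and 4, each set \(\{\rho\ge k\}\) is norm-closed.

A *risk measure* is a real-valued nonincreasing map with \(\mu(X+a)=\mu(X)-a\). It is *normalized* if \(\mu(0)=0\). The dual family of \(\rho\) consists of the normalized risk measures
\[
\mu_k(X)=\inf\{a:\rho(X+a)\ge k\},\qquad k\in(0,\bar\rho].
\]
They satisfy \(\{\mu_k\le0\}=\{\rho\ge k\}\).

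**Definition 2.** A *branch* is a map \(\varphi(X)=\sup\{k\in(0,\bar\rho]:\nu_k(X)\le0\}\), where the \(\nu_k\) are convex risk measures, nondecreasing in \(k\), and \(\sup\emptyset=0\).

Each set \(\{\varphi\ge k\}=\bigcap_{k'<k}\{\nu_{k'}\le0\}\) is closed, convex and increasing. By [1, Theorem 2], the QSMs are the branches generated by normalized families. Formula (1) says that \(\rho\) is a maximum of branches.

### 2.1 The number of branches and two thresholds

Fix a range bound \(M>0\).

**Definition 3.** For \(\varepsilon>0\), let \(N(n,\varepsilon)\) be the least number of branches \(\varphi_j\) on \(\mathbb R^n\) such that
\[
\rho(x-\varepsilon)\le\max_j\varphi_j(x)\le\rho(x)
\qquad\text{whenever }\operatorname{osc}x\le M. \tag{2}
\]

Thus the branches never overstate satisfaction, and they understate it by at most the effect of \(\varepsilon\) in cash.

Let \(q_X\) be the left-continuous quantile function, extended by \(\inf X\) for \(u\le0\) and by \(\sup X\) for \(u\ge1\). Put
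\[
T_X(s)=\frac1s\int_0^s q_X(u)\,du=-\mathrm{CVaR}_s(X),\qquad 0<s\le1.
\]
This is nondecreasing in \(s\), concave in \(X\), and tends to \(\inf X\) as \(s\downarrow0\). Second-order dominance, written \(Y\succeq X\), means \(T_Y\ge T_X\). We call \(\rho\) *consistent* if \(Y\succeq X\) implies \(\rho(Y)\ge\rho(X)\).

**Definition 4.** With suprema taken over \(k\in(0,\bar\rho]\) and \(X,Y\in L^\infty\), set
\[
\begin{aligned}
\Delta&=\sup\{\mu_k(Y)-\mu_k(X):\operatorname{osc}X\le M,\ Y\succeq X\},\\
\Delta^*&=\sup\{\mu_k(Y)-\mu_k(X):\operatorname{osc}X\le M,\ Y\succeq X,\ \sup Y\ge\sup X\}.
\end{aligned}
\]

The first threshold is the largest extra capital charged for a position that every risk-averse investor prefers. The second counts only improvements that preserve the best outcome. Any admissible pair has \(Y\ge\inf X\ge X-M\), so \(0\le\Delta^*\le\Delta\le M\).

### 2.2 Examples

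In the first two examples, \(n\ge2\) and \(\varepsilon<M/2\).

**Example 1 (Success probability).** Let \(\rho(X)=\mathbb P\{X\ge0\}\), so that \(\mu_{1/2}=\mathrm{VaR}_{1/2}\). The pairs \(X=-M1_{\{U\le1/2\}}\) and \(Y=-\theta M1_{\{U\le1/(2\theta)\}}\), with \(\theta\uparrow1\), show that \(\Delta^*=\Delta=M\). Here
\[
N(n,\varepsilon)=\binom n{\lfloor n/2\rfloor}.
\]
Indeed, the vectors \(\varepsilon-M+M1_S\) with \(|S|=\lfloor n/2\rfloor\) need distinct branches, because their midpoints have lower success probability. Conversely, the subsets of \(\{1,\dots,n\}\) split into this many chains [2]. Adjoin the empty and full sets to each chain, and use the branch \(\max\{|S|/n:S\text{ in the chain},\ x\ge0\text{ on }S\}\).

**Example 2 (Best case).** Let \(\rho(X)=1\{\sup X\ge0\}\), so that \(\mu_k=-\sup\) and \(\Delta^*=0\). The pairs \(X=M1_{\{U\le p\}}\) and \(Y=Mp\), with \(p\downarrow0\), give \(\Delta=M\). Here \(N(n,\varepsilon)=n\). The branches \(1\{x_i\ge0\}\) suffice, and the vectors \(\varepsilon-M+Me_i\) have negative midpoints.

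**Example 3 (Distinct interior thresholds).** Let
\[
\mu'(X)=-\tfrac23\sup X-\tfrac13\mathbb EX,\qquad
\mu''(X)=\tfrac13\mathrm{VaR}_{1/2}(X)-\tfrac23\mathbb EX,
\]
and \(\rho=\frac12 1\{\mu'\le0\}+\frac12 1\{\mu''\le0\}\). Since \(\mu'\le\mu''\), these two risk measures form the dual family. Dominance cannot lower the mean, and the pairs in Examples 1 and 2 have equal means. Hence \(\Delta^*=M/3\) and \(\Delta=2M/3\).

**Example 4 (Several loss levels).** Let \(p(X)=\inf(\{s:T_X(s)\ge0\}\cup\{1\})\), which is one minus the CVaR measure of [1]. For an integer \(d\ge2\), put \(c_i=(i-\frac34)/d\) and
\[
\rho(X)=1\{\mathbb EX\ge0\}\Big(1-\prod_{i=1}^d p(X+c_i)\Big).
\]
This is a consistent satisficing measure, so \(\Delta=0\). Nevertheless, for \(M=2\) and \(\varepsilon=1/(8d)\), we have \(N(n,\varepsilon)\ge c(\log n)^{d-1}\) for some \(c>0\) and all large \(n\). The proof is in the Appendix.

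## 3 A dual representation with few convex families

For \(\tau>0\), write
\[
L(\tau)=\lceil4M/\tau\rceil,\qquad
\Lambda_n(\tau)=\big(5+2L(\tau)\log n\big)^{L(\tau)}.
\]

**Theorem 1.** *Let \(\rho\) be a law-invariant satisficing measure on \(L^\infty\), and fix \(M,\varepsilon>0\). There is \(c>0\) such that the following hold for all large \(n\).*

*(a) If \(\varepsilon>\Delta\), then \(N(n,\varepsilon)\le\Lambda_n(\varepsilon-\Delta)\).*

*(b) If \(\Delta^*<\varepsilon<\Delta\), then \(cn\le N(n,\varepsilon)\le n\Lambda_n(\varepsilon-\Delta^*)\).*

*(c) If \(\varepsilon<\Delta^*\), then \(e^{cn}\le N(n,\varepsilon)\le(L(\varepsilon)+2)^n\).*

*The upper bounds can be achieved with QSMs if \(\rho\) is star-shaped, and with CSMs if \(\rho\) is scale invariant.*

**Proof.** See Appendix. □

Away from the thresholds, growth such as \(\sqrt n\), \(n^2\) or \(e^{\sqrt n}\) is therefore impossible. Example 3 passes through all three regimes. Example 4, where \(L(\varepsilon)=64d\), shows that the exponent in (a) has the right order in the worst case. We do not determine the best \(c\), or the growth when \(\varepsilon\) equals a threshold.

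Say that \(\rho\) has the *Fatou property* if \(\rho(X)\ge\limsup\rho(X_m)\) for uniformly bounded \(X_m\to X\) almost surely. This is assumed in [4, 14].

**Corollary 1.** *Let \(\rho\) be a law-invariant satisficing measure. If \(\rho\) is consistent, then \(N(n,\varepsilon)\) is at most polylogarithmic for all \(M,\varepsilon>0\). Otherwise it grows at least linearly for some \(M,\varepsilon>0\). Under the Fatou property, \(\Delta^*=\Delta\), so "linearly" becomes "exponentially."*

**Proof.** Consistency means that \(\Delta=0\) for every \(M\), which gives the first two claims. Now assume the Fatou property and let \(0<\varepsilon<\Delta\). Translating an admissible pair, we obtain \(\rho(Y)<k\le\rho(X-\varepsilon)\). Put \(Y_m=Y+b1_{\{U\le1/m\}}\), with \(b\ge0\) large enough that \(\sup Y_m\ge\sup X\) for all \(m\). Then \(Y_m\succeq X\), and \(\rho(Y_m)<k\) for large \(m\). Hence \(\Delta^*\ge\varepsilon\). □

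### 3.1 Exact representation by finitely many QSMs

**Theorem 2.** *For a satisficing measure \(\rho\) on \(L^\infty\) and an integer \(N\ge1\), the following are equivalent.*

*(i) \(\rho\) is the maximum of \(N\) QSMs. That is, (1) holds with \(N\) nondecreasing families of normalized convex risk measures.*

*(ii) Every finite set of positions splits into at most \(N\) groups such that*
\[
\rho\Big(\sum_i\lambda_iX_i\Big)\ge\min_i\rho(X_i)
\]
*whenever the \(X_i\) lie in one group, \(\lambda_i\ge0\) and \(\sum_i\lambda_i\le1\).*

*If \(\rho\) is law-invariant, they are also equivalent to each of the following.*

*(iii) For infinitely many \(n\), the restriction of \(\rho\) to \(\mathbb R^n\) is the maximum of \(N\) QSMs on \(\mathbb R^n\).*

*(iv) \(\rho\) is the maximum of \(N\) law-invariant QSMs on \(L^\infty\).*

**Proof.** See Appendix. □

The equivalence of (i) and (ii) is a standard compactness argument. The substantive implication is from (iii) to (iv). In (iii) the QSMs need have no symmetry, and those for different \(n\) need not be related.

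### 3.2 Risk measures and optimization

Theorem 1 also counts the pieces in the envelope theorems of [8, 11].

**Corollary 2.** *Let \(\mu\) be a law-invariant risk measure on \(L^\infty\), and define \(\Delta,\Delta^*\) with \(\mu\) in place of \(\mu_k\). The bounds (a)–(c) hold for the least number of convex risk measures \(\nu^j\) on \(\mathbb R^n\) satisfying*
\[
\mu(x)\le\min_j\nu^j(x)\le\mu(x)+\varepsilon
\qquad\text{whenever }\operatorname{osc}x\le M.
\]

**Proof.** Normalize \(\mu\) and take \(\rho=1\{\mu\le0\}\), so that \(\mu_k=\mu\). Given such \(\nu^j\), the branches \(1\{\nu^j\le0\}\) satisfy (2). Conversely, given branches satisfying (2), take their risk measures \(\nu^j\) at level \(1/2\). For \(\operatorname{osc}x\le M\),
\[
\mu(x)\le-\varepsilon\ \Rightarrow\ \min_j\nu^j(x)\le0\ \Rightarrow\ \mu(x)\le0.
\]
Applying this to all translates of \(x\) gives the required inequalities. □

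Finally, let \(\mathcal P\subset\mathbb R^n\) be a convex set of positions of range at most \(M\). Each branch can be maximized over \(\mathcal P\) by the bisection method of [1]. Up to the accuracy of bisection, the best resulting position has satisfaction at least \(\sup_{x\in\mathcal P}\rho(x-\varepsilon)\). For a consistent measure and fixed \(M,\varepsilon\), polylogarithmically many such runs suffice, even without quasi-concavity.

## Appendix: Proofs

### Preliminaries

For a law-invariant satisficing measure, \(q_X\ge q_Y\) implies \(\rho(X)\ge\rho(Y)\), as one sees by comparing \(q_X(U)\) and \(q_Y(U)\).

Let \(\omega_1,\dots,\omega_n\) be independent draws from \(\mathbb P\), and put \(X^{(n)}=(X(\omega_1),\dots,X(\omega_n))\). Each realization is a position in \(\mathbb R^n\). We write \(\Pr\) and \(\mathrm E\) for probabilities and expectations over samples. We use four classical results.

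- **Strassen [15].** If \(Y\succeq X\), their laws admit a coupling with \(\mathrm E[X\mid Y]\le Y\).
- **Harris [6].** For decreasing Borel sets and a product probability on \(\mathbb R^n\), the probability of a finite intersection is at least the product of the probabilities.
- **McDiarmid [13].** If a function \(f\) of \(n\) independent variables changes by at most \(b\) when one variable changes, then \(\Pr\{f\le\mathrm Ef-t\}\le e^{-2t^2/(nb^2)}\) for \(t\ge0\).
- **Massart [12].** With probability at least \(1-2e^{-2n\gamma^2}\), the empirical distribution function is uniformly within \(\gamma\) of the true one.

On the event in the last result,
\[
q_X(u-\gamma)\le q_{X^{(n)}}(u)\le q_X(u+\gamma)\ \ (0<u<1),
\qquad \|q_{X^{(n)}}-q_X\|_1\le2\gamma\operatorname{osc}X, \tag{3}
\]
where the norm is that of \(L^1(0,1)\).

**Lemma 1.** *Let \(A_k\subset\{\rho\ge k\}\), for \(k\in(0,\bar\rho]\), be nonempty, closed, convex, increasing sets that shrink as \(k\) grows. Then \(\varphi(X)=\sup\{k:X\in A_k\}\) is a branch with \(\varphi\le\rho\). It is a QSM if every \(A_k\) contains \(0\), and a CSM if every \(A_k\) is a cone.*

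*Proof.* Put \(\nu_k(X)=\inf\{a:X+a\in A_k\}\). This is finite because \(A_k\) is nonempty, increasing, and contains no position with negative supremum. It is a convex risk measure, nondecreasing in \(k\), and closedness gives \(\{\nu_k\le0\}=A_k\). It is normalized if \(0\in A_k\), and positively homogeneous if \(A_k\) is a cone. □

**Lemma 2.** *For \(X\in L^\infty\) and \(\eta>0\), there is \(\delta>0\) with the following property. If \(\|q_W-q_X\|_1\le\delta\), then \(X+\eta\succeq W\). If also \(\inf W\ge\inf X\), then \(W+\eta\succeq X\).*

*Proof.* Choose \(s_0\) with \(T_X(s_0)\le\inf X+\eta/2\), and let \(\delta=s_0\eta/2\). For \(s\ge s_0\), we have \(|T_W(s)-T_X(s)|\le\eta/2\). For \(s<s_0\),
\[
T_W(s)\le T_W(s_0)\le\inf X+\eta\le T_X(s)+\eta.
\]
Under the extra hypothesis, we also have \(T_W(s)\ge\inf X\ge T_X(s)-\eta/2\) for \(s<s_0\). □

For a nonempty closed convex set \(K\subset\mathbb R^n\), define
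\[
D_K(z)=\inf_{w\in K}\frac1n\sum_i(w_i-z_i)^+.
\]
This function is convex and nonincreasing, vanishes on \(K\), and satisfies \(|D_K(z)-D_K(z')|\le\frac1n\sum_i|z_i-z_i'|\).

**Lemma 3.** *(i) If \(\xi\) has independent coordinates in an interval of length \(M\), and \(\Pr\{\xi\in K\}\ge p>0\), then*
\[
\mathrm ED_K(\xi)\le M\sqrt{\log(1/p)/(2n)}.
\]
*(ii) If \(K\subset\{\rho\ge k\}\) and \(D_K(z)<\delta\), then some \(W\) has \(\rho(W)\ge k\) and \(\|q_W-q_z\|_1<\delta\).*

*Proof.* For (i), apply McDiarmid's inequality with \(b=M/n\) and \(t=\mathrm ED_K(\xi)\). For (ii), choose \(w\in K\) with \(\frac1n\sum_i(w_i-z_i)^+<\delta\), and take the coordinatewise maximum \(W=w\vee z\). □

### Theorem 1

**Step 1: a branch for each finite set.** For a nonempty finite \(S\subset\mathbb R^n\), let
\[
k_S=\inf\{\rho(w):w\in\operatorname{conv}S\},\qquad
K_S=\operatorname{conv}S+\mathbb R^n_+.
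\]
If \(\rho\) is star-shaped, use \(\operatorname{conv}(S\cup\{0\})\) in the definition of \(K_S\). If it is scale invariant, use the convex cone generated by \(S\). In every case \(K_S\) is a polyhedron on which \(\rho\ge k_S\). Sets of this kind also underlie [3, 11, 14].

Apply Lemma 1 with \(A_k=K_S\) for \(k\le k_S\), and \(A_k=K_S\cap\mathbb R^n_+\) otherwise. This gives a branch \(\varphi_S\le\rho\), of the type claimed in the theorem, with \(\varphi_S\ge k_S\) on \(K_S\).

The choice \(S=\{0\}\) handles all \(x\ge0\), and (2) is trivial if \(\max x<0\). Every other \(x\) with \(\operatorname{osc}x\le M\) lies in \([-M,M]^n\). For each such \(x\) we need a set \(S\), from a short list, with \(x\in K_S\) and \(k_S\ge\rho(x-\varepsilon)\).

**Step 2: rounding.** We use geometric rounding, a standard device in approximation schemes. Fix \(\tau>0\), and let \(L=L(\tau)\) and \(h=2M/L\le\tau/2\). Put
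\[
\Gamma=\{0,n-1,n\}\cup\{\lfloor(1+1/L)^r\rfloor:r\in\mathbb Z_{\ge0},\ (1+1/L)^r\le n\}.
\]
Then \(|\Gamma|\le4+2L\log n\). For an integer \(0\le m\le n\), let \(m'\) be the least element of \(\Gamma\) with \(m'\ge m\). We have \(m'\le(1+1/L)m\), and \(m'=n\) only if \(m=n\).

Let \(x\in[-M,M]^n\) be sorted increasingly. For \(1\le l\le L\), put \(m_l=\#\{i:x_i<-M+lh\}\), and define
\[
y_i=-M+h\sum_l1\{i>m_l\},\qquad
z_i=-M+h\sum_l1\{i>m_l'\}.
\]
Both vectors are sorted, \(x-h\le y\le x\), \(z\le y\), and \(z_n=y_n\). For \(1\le s\le n\),
\[
\sum_{i\le s}(y_i-z_i)=h\sum_l\#\{i\le s:m_l<i\le m_l'\}\le hs.
\]
Indeed, the \(l\)-th count vanishes unless \(m_l<s\), and it is at most \(m_l/L\). Consequently
\[
z\le x,\qquad z\succeq x-\tau,\qquad \max z\ge\max x-\tau. \tag{4}
\]
There are at most \(|\Gamma|^L\le\Lambda_n(\tau)-1\) possible vectors \(z\).

**Step 3: upper bounds.** Definition 4 gives \(\rho(Y)\ge\rho(X-\Delta)\) for every pair admissible for \(\Delta\), and similarly for \(\Delta^*\). Given \(x\), obtain \(z\) by sorting \(x\) and applying Step 2.

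For (a), take \(\tau=\varepsilon-\Delta\) and let \(S\) consist of all rearrangements of \(z\). Then \(x\in K_S\). Every \(w\in\operatorname{conv}S\) satisfies \(w\succeq z\succeq x-\tau\), so \(\rho(w)\ge\rho(x-\varepsilon)\).

For (b), take \(\tau=\varepsilon-\Delta^*\). Choose \(i\) with \(x_i=\max x\), and let \(S\) consist of the rearrangements of \(z\) whose \(i\)-th coordinate is \(\max z\). Again \(x\in K_S\). By (4), every \(w\in\operatorname{conv}S\) satisfies \(w\succeq x-\tau\) and \(\max w\ge\max x-\tau\). Hence \(\rho(w)\ge\rho(x-\varepsilon)\). Recording \(i\) costs a factor \(n\).

For (c), take \(\tau=\varepsilon\), round \(x\) down to the grid \(\{-M+lh:0\le l\le L\}^n\), and let \(S\) be that single point. This uses at most \((L+1)^n+1\) branches.

**Step 4: a coupling for the lower bounds.** Suppose \(\varepsilon<\Delta\). Choose \(k\) and an admissible pair with \(\mu_k(Y)-\mu_k(X)>\varepsilon\). After translating both positions by the same constant, there is \(\eta\in(0,M/3]\) with
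\[
\rho(Y)<k\le\rho(X-\varepsilon-3\eta). \tag{5}
\]
If \(\varepsilon<\Delta^*\), choose the pair with \(\sup Y\ge\sup X\) as well.

For \(\gamma\in(0,1/2)\), let \(\xi_0\) and \(\zeta_0\) have quantile functions \(q_X(u+\gamma)-3\eta\) and \(q_Y(u-2\gamma)\) on \((0,1)\). As \(\gamma\downarrow0\), these converge in \(L^1\) to \(q_X-3\eta\) and \(q_Y\). Also \(\inf\zeta_0=\inf Y\). By Lemma 2, we can fix \(\gamma\), independently of \(n\), so that
\[
\zeta_0+\eta\succeq Y\succeq X\succeq\xi_0+2\eta,
\qquad q_Y(1-\gamma)\ge\sup Y-3\eta.
\]
Couple \(\xi_0\) and \(\zeta_0-\eta\) by Strassen's theorem and take \(n\) independent copies. This gives random vectors \(\xi,\zeta\) with
\[
\mathrm E[\xi\mid\zeta]\le\zeta-\eta. \tag{6}
\]
The coordinates of \(\xi\) lie in \(I=[\inf X-3\eta,\sup X-3\eta]\), which has length at most \(M\).

Let \(\varphi_1,\dots,\varphi_N\) satisfy (2), and put \(C_j=\{\varphi_j\ge k\}\) and \(K_j=C_j\cap I^n\). By (2) and (5),
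\[
\text{no }w\in K_j\text{ satisfies }q_w\le q_Y. \tag{7}
\]
By (3), we have \(q_\xi\ge q_X-3\eta\) with probability at least \(1-2e^{-2n\gamma^2}\). On that event \(\rho(\xi-\varepsilon)\ge k\), so
\[
\Pr\Big\{\xi\notin\bigcup_jC_j\Big\}\le2e^{-2n\gamma^2}. \tag{8}
\]
Call \(\zeta\) *good* if \(q_\zeta(u)\le q_Y(u-\gamma)\) for all \(u\in(0,1)\). Take \(n\) large enough that \(2e^{-2n\gamma^2}\le1/2\). By (3), \(\zeta\) is then good with probability at least \(1/2\).

**Step 5: the linear lower bound.** Fix \(j\) and let \(r(\zeta)=\Pr\{\xi\notin C_j\mid\zeta\}\). We claim that \(r(\zeta)>\eta/M\) for almost every good \(\zeta\).

Otherwise, consider \(w=\mathrm E[\xi\mid\zeta,\ \xi\in C_j]\), which is defined since \(r(\zeta)\le\eta/M<1\). It belongs to the compact convex set \(K_j\). Removing an event of conditional probability \(r(\zeta)\) changes each coordinate's conditional mean by at most \(Mr(\zeta)\). So (6) gives
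\[
w\le\mathrm E[\xi\mid\zeta]+Mr(\zeta)\le\zeta.
\]
Then \(q_w\le q_\zeta\le q_Y\), contradicting (7).

It follows that \(\Pr\{\xi\notin C_j\}\ge\eta/(2M)\) for every \(j\). These events are decreasing in \(\xi\). Harris's inequality and (8) give \((\eta/(2M))^N\le2e^{-2n\gamma^2}\), that is,
\[
N\ge\frac{2n\gamma^2-\log2}{\log(2M/\eta)}.
\]

**Step 6: the exponential lower bound.** Now \(\sup Y\ge\sup X\), so \(\max I\le q_Y(1-\gamma)\). By (8), some \(K=K_j\) has \(\Pr\{\xi\in K\}\ge1/(2N)\). We claim that \(D_K(\zeta-\eta)\ge\eta\gamma\) for every good \(\zeta\).

Otherwise, some \(w\in K\) exceeds \(\zeta\) in fewer than \(\gamma n\) coordinates. For \(u<1-\gamma\), this gives \(q_w(u)\le q_\zeta(u+\gamma)\le q_Y(u)\). For \(u\ge1-\gamma\), we have \(q_w(u)\le\max I\le q_Y(u)\). This contradicts (7).

Using the claim, (6), Jensen's inequality and Lemma 3(i) in turn,
\[
\frac{\eta\gamma}2\le\mathrm ED_K(\zeta-\eta)
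\le\mathrm ED_K(\mathrm E[\xi\mid\zeta])
\le\mathrm ED_K(\xi)
\le M\sqrt{\frac{\log(2N)}{2n}}.
\]
Hence \(N\ge\frac12\exp\big(n\eta^2\gamma^2/(2M^2)\big)\). □

### Theorem 2

**(i) implies (ii).** Assign each position to a QSM attaining the maximum there. Quasi-concavity and \(\rho_j(0)=\bar\rho\) give the inequality.

**(ii) implies (i).** By compactness of the product space \(\{1,\dots,N\}^{L^\infty}\), all of \(L^\infty\) splits into \(N\) groups with the stated property. Let \(A_{j,k}\) be the norm closure of
\[
\operatorname{conv}\big(\{0\}\cup\{X\text{ in group }j:\rho(X)\ge k\}\big)+L^\infty_+.
\]
It lies in the closed set \(\{\rho\ge k\}\). Lemma 1 gives QSMs \(\rho_j\le\rho\), with equality on group \(j\).

Clearly (iv) implies (i), and (i) implies (iii).

**(iii) implies (iv).** For every \(M\) and \(\varepsilon\), we have \(N(n,\varepsilon)\le N\) for infinitely many \(n\). By Corollary 1, \(\rho\) is consistent.

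For those \(n\), write \(\rho=\max_j\rho_j^n\) on \(\mathbb R^n\), and define
\[
C^n_{j,k}=\{\rho_j^n\ge k\},\qquad
f^n_{j,k}(X)=\mathrm ED_{C^n_{j,k}}(X^{(n)}).
\]
As a function of \(X\in L^\infty\), this is nonnegative, law-invariant, convex, nonincreasing, 1-Lipschitz and zero at \(0\). It is also nondecreasing in \(k\). Its pointwise limit \(f_{j,k}\) along a fixed free ultrafilter on these values of \(n\) has the same properties. Put \(A_{j,k}=\{f_{j,k}=0\}\). By Lemma 1, it suffices to prove
\[
\bigcup_{j=1}^NA_{j,k}=\{\rho\ge k\}.
\]

Let \(X\in A_{j,k}\) and \(\eta>0\), and take \(\delta\) from Lemma 2. There are arbitrarily large \(n\) with \(f^n_{j,k}(X)<\delta/4\). For a large such \(n\), Markov's inequality and (3) provide a realization \(z\) of \(X^{(n)}\) with
\[
D_{C^n_{j,k}}(z)<\delta/2,\qquad \|q_z-q_X\|_1\le\delta/2.
\]
Lemma 3(ii) gives \(W\) with \(\rho(W)\ge k\) and \(\|q_W-q_X\|_1\le\delta\). Thus \(X+\eta\succeq W\), and consistency yields \(\rho(X+\eta)\ge k\). Letting \(\eta\downarrow0\) gives \(\rho(X)\ge k\).

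Conversely, let \(\rho(X)\ge k\) and \(\eta>0\). By (3) and Lemma 2, \(X^{(n)}+\eta\succeq X\) with probability tending to one. By consistency, for large \(n\) some \(C^n_{j,k}\) contains \(X^{(n)}+\eta\) with probability at least \(1/(2N)\). Lemma 3(i) gives \(\min_jf^n_{j,k}(X+\eta)\to0\). Finite minima commute with ultrafilter limits, so \(\min_jf_{j,k}(X+\eta)=0\). Letting \(\eta\downarrow0\) gives \(\min_jf_{j,k}(X)=0\). □

### Example 4

The axioms and consistency follow from the corresponding properties of \(1-p\) and \(1\{\mathbb EX\ge0\}\).

Let \(h=1/d\), \(B=9^d\) and \(R=\lfloor\log n/(4d\log B)\rfloor\). For integer vectors \(t\) with \((i-1)R<t_i\le iR\), put
\[
Z_t=1_{\{U>1/2\}}-h\sum_{i=1}^d1_{\{U\le B^{-t_i}\}}\in[-1,1].
\]
At least \(R^{d-1}/d\) of these vectors share a coordinate sum \(\sigma\). Keep only those, and let \(k=1-8^dB^{-\sigma}>0\). All tail levels used below are at least \(B^{-dR}\ge n^{-1/4}\). Hence an \(L^1\) error of \(O(n^{-1/3})\) in a quantile function changes \(T\) at those levels by \(o(1)\), uniformly in \(t\).

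We have \(\mathbb EZ_t\ge1/2-1/B\). Summing a geometric series gives
\[
T_{Z_t}(8B^{-t_i})\ge-h\big(i-1+\tfrac17\big)\ge-c_i+h/10.
\]
Apply (3) with \(\gamma=n^{-1/3}/4\). For large \(n\), with probability at least \(1/2\), the sample \(Z_t^{(n)}\) has positive mean and satisfies \(p(Z_t^{(n)}+c_i)\le8B^{-t_i}\) for all \(i\). In that case \(\rho(Z_t^{(n)})\ge k\).

Suppose that \(N<R^{d-1}/d\) branches satisfy (2), and let \(K_j=\{\varphi_j\ge k\}\cap[\varepsilon-1,\varepsilon+1]^n\). For each \(t\), some \(K_j\) contains \(Z_t^{(n)}+\varepsilon\) with probability at least \(1/(2N)\). Two distinct vectors \(t,t'\) share this \(j\). Put \(V=(Z_t+Z_{t'})/2+\varepsilon\). Convexity and Lemma 3(i) give
\[
\mathrm ED_{K_j}(V^{(n)})\le2\sqrt{\log(2N)/(2n)}=o(n^{-1/3}).
\]
By Markov's inequality, (3) and Lemma 3(ii), some \(W\) has \(\rho(W)\ge k\) and \(\|q_W-q_V\|_1\le2n^{-1/3}\).

Let \(s_i=B^{-\min(t_i,t_i')}\). On \(\{U\le s_i\}\),
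\[
V\le-h\big(i-\tfrac12\big)+h/8=-c_i-h/8.
\]
For large \(n\), therefore, \(T_W(s_i)<-c_i\), and so \(p(W+c_i)\ge s_i\). Since \(t\ne t'\) have the same sum, \(\sum_i\min(t_i,t_i')\le\sigma-1\). Thus
\[
\prod_ip(W+c_i)\ge B^{1-\sigma}>8^dB^{-\sigma},
\]
contradicting \(\rho(W)\ge k\). Hence \(N(n,\varepsilon)\ge R^{d-1}/d\) for all large \(n\). □
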